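# ON THE CONSISTENCY OF MAXIMUM LIKELIHOOD ESTIMATES FOR UNIMODAL DENSITIES WITH MODE IN A CLOSED NULL SET

Claude

*Autonomous unpublished manuscript*

Maximum likelihood works for unimodal densities when the mode is known and breaks down when nothing is known about it. We ask how much must be known. Let the mode be confined to a closed set $A$ of measure zero, with no other restriction on the density. For compact $A$, the maximum likelihood estimate is strongly $L_1$-consistent for every density of this family if and only if $A$ is a Beurling–Carleson set. Exact criteria are also given for unbounded $A$, for consistency in probability, and for consistency at a single bounded density. If $A\subset[0,1]$ has at least two points, the rate $n^{-1/3}$ holds uniformly over the densities of the family on $[0,1]$ with a given bound $S>1$ if and only if the $\delta$-neighbourhood of $A$ has measure $O((\log 1/\delta)^{-3})$.

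*AMS subject classifications.* Primary 62G07, 62G20; Secondary 28A80, 60F15.

*Key words and phrases.* Unimodal density, restricted mode, unbounded likelihood, Beurling–Carleson set, excess mass, strong consistency, rate of convergence.

## 1. Introduction

If the mode of a unimodal density is known, the maximum likelihood estimate (m.l. estimate) exists and is always consistent (Grenander [6], Robertson [13], Marshall [8]). If the mode is unknown, the likelihood is unbounded. The usual remedies are to prescribe a modal interval of positive length (Wegman [17]), to bound the densities (Reiss [12], Royset and Wets [14]), to omit an observation (Bickel and Fan [2]), or to change the criterion (Birgé [3]).

Reiss [12, Section 4] requires the mode to lie in a closed set $A$, and then considers the cases $A=\{a\}$ and $A=\mathbb R$. This paper is about the sets in between. When $A$ is a null set, the likelihood is almost surely bounded without any remedy. For which $A$ does its maximizer converge to the true density?

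Reiss's Theorem (4.2), applied with the bound $\psi=1/\operatorname{dist}(\cdot,A)$, gives consistency for those $f$ which satisfy $\int f\log\psi<\infty$ and $\int f\log f>-\infty$. It covers approximate maximizers as well, whereas we treat exact ones only. We know of no earlier necessary condition on $A$, and of no result on how the rate depends on $A$. It will turn out that neither of these two conditions on $f$ is necessary for the families considered here.

Section 2 expands the likelihood as a function of the mode. Section 3 derives a necessary and sufficient condition for consistency at a bounded density (see (3.1)). Section 4 determines the sets $A$ for which the estimate is consistent for all densities, bounded or not (see (4.1) and (4.2)). For compact $A$, strong consistency is equivalent to
$$\sum_G \lambda(G)\log(1/\lambda(G))<\infty ,$$
the sum extending over the bounded components of $\mathbb R\setminus A$. This is the condition which arose in the work of Beurling [1] and Carleson [4] on boundary zeros of analytic functions. Section 5 determines the sets $A\subset[0,1]$ which allow a given uniform rate $n^{-\beta}$, $\beta\le1/3$, for bounded densities on $[0,1]$. The examples of Section 6 show that a convergent sequence can be too large a set while the Cantor set is not, and that enlarging $A$ can restore consistency at a given density.

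Excess masses are taken from Müller and Sawitzki [9], and their connection with order restricted m.l. estimates from Polonik [10]. That likelihood peaks of subexponential height are harmless is familiar from Tanaka and Takemura's work on mixtures [15]. Our test (3.1) weighs two heavy tails against each other, as Erickson's test [5] does for random walks.

We fix the notation. $\lambda$ is Lebesgue measure, $d_1(f,g)=\int|f-g|\,d\lambda$, and $B^\delta$ is the open $\delta$-neighbourhood of a set $B$. A density has *mode* $\theta$ if it is non-decreasing to the left and non-increasing to the right of $\theta$. We use the version which at every point equals the larger of its one-sided limits.

Throughout, $A$ is nonempty and closed with $\lambda(A)=0$, and $\mathscr H(A)$ is the family of all unimodal probability densities with a mode in $A$. (If $\lambda(A)>0$, observations can fall into $A$, and the likelihood is then unbounded.) The observations $X,X_1,X_2,\dots$ are independent with law $P$ and density $f\in\mathscr H(A)$. We write $J$ for the compact interval of modes of $f$, and fix $m\in A\cap J$. We discard the null event that an observation lies in $A$. $N(I)$ is the number of $X_1,\dots,X_n$ in $I$, and $F_n$ is their empirical distribution function. The letters $c,C$ denote positive constants which may change. Put

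$$W(x)=\log^+\frac1{\operatorname{dist}(x,A)},\qquad L(x)=\log(e+|x|),\qquad V=W/L. \tag{1.1}$$

**(1.2)** An *m.l. estimate* $\hat f_n$ is a measurable choice of a maximizer of $\prod_{i\le n}g(X_i)$ over $g\in\mathscr H(A)$. It is *strongly (weakly) consistent for $f$* if $d_1(\hat f_n,f)\to0$ almost surely (in probability). All results hold for every such choice.

We shall use two known facts.

**(1.3)** If $\theta$ is not an observation, the m.l. estimate $g_{n,\theta}$ for $\mathscr H(\{\theta\})$ is unique. It is the slope of the greatest convex minorant of $F_n$ on $(-\infty,\theta]$ and of the least concave majorant of $F_n$ on $[\theta,\infty)$ (see [6], [11], [12, Section 3]).

**(1.4)** For unimodal probability densities with a unimodal limit density, uniform convergence of the distribution functions implies $d_1$-convergence [12, Theorem (2.17)].

## 2. The likelihood as a function of the mode

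In this section $\theta$ and $\theta'$ are not observations. Define
$$\ell_n(\theta)=\sum_{i\le n}\log g_{n,\theta}(X_i),\qquad E_n(\theta,t)=\sup_{I\ni\theta}\,\bigl(N(I)-nt\lambda(I)\bigr)\quad(t>0),$$
where $I$ runs through the compact intervals. Then $0\le E_n\le n$, and extending an interval from $\theta$ to $\theta'$ shows that
$$|E_n(\theta,t)-E_n(\theta',t)|\le nt|\theta-\theta'|. \tag{2.1}$$

**(2.2) LEMMA.** *We have $E_n(\theta,t)=n\int(g_{n,\theta}-t)^+d\lambda$. Moreover, for $T>0$,*

(i) $\displaystyle\sum_{i\le n}\log^+\frac{g_{n,\theta}(X_i)}T=E_n(\theta,T)+\int_T^\infty E_n(\theta,t)\,\frac{dt}t$,

(ii) $\displaystyle\ell_n(\theta)-\ell_n(\theta')=\int_0^\infty\bigl(E_n(\theta,t)-E_n(\theta',t)\bigr)\frac{dt}t$.

PROOF. The supremum defining $E_n$ splits into one over the left and one over the right endpoint of $I$. Neither changes when $F_n$ is replaced by the minorant and majorant of (1.3). This gives the first assertion.

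Each step of $g=g_{n,\theta}$ has integral equal to its empirical mass. Hence the left side of (i) equals $n\int g\log^+(g/T)\,d\lambda$, and (i) follows from
$$y\log^+(y/T)=(y-T)^++\int_T^\infty(y-t)^+\frac{dt}t .$$
For small $T$ the left side of (i) is $\ell_n(\theta)-n\log T$. Subtract the same identity for $\theta'$ and let $T\to0$, using (2.1). ∎

By (ii) and dominated convergence, $\ell_n$ is continuous on $A$. Also $\ell_n(\theta)\le-\sum\log|X_i-\theta|\to-\infty$ as $|\theta|\to\infty$. Thus $\ell_n$ attains its maximum on $A$, and the smallest maximizer is measurable. So m.l. estimates exist, and each has the form $\hat f_n=g_{n,\theta_n}$ with $\theta_n$ maximizing $\ell_n$ on $A$.

**(2.3)** Let $\Omega_n$ be the event that for all intervals $I$

(a) $|N(I)-nP(I)|\le C_0\bigl(\sqrt{nP(I)\log n}+\log n\bigr)$,

(b) $N(I)\le1$ if $P(I)\le n^{-4}$.

For a suitable absolute constant $C_0$, the event $\Omega_n$ fails with probability at most $2n^{-2}$, whatever $f$ is. Indeed, it suffices to consider uniform observations on $[0,1]$. Then (a) follows from Bernstein's inequality for the intervals with endpoints in $n^{-1}\mathbb Z$ and from monotonicity, and (b) by summing over pairs of observations. In particular, $\Omega_n$ holds eventually almost surely. From (a) we get
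$$|N(I)-nP(I)|\le unP(I)+C_1u^{-1}\log n\qquad(0<u\le1). \tag{2.4}$$

The large values of $t$ in (2.2)(ii) are governed by the observation nearest to $\theta$. Put
$$D_n(\theta)=\log^+\frac1{\min_{i\le n}|X_i-\theta|}.$$

**(2.5) LEMMA.** *Let $T\ge1$ and $n\ge2$. With constants depending on $T$ only:*

(i) $\int_T^\infty E_n(\theta,t)\,dt/t\ge D_n(\theta)-C\log n$.

(ii) *If $f\le T/2$ on $[\theta-1/T,\theta+1/T]$, then on $\Omega_n$*
$$E_n(\theta,T)\le C\log n,\qquad\int_T^\infty E_n(\theta,t)\,\frac{dt}t\le D_n(\theta)+C\log^2n .$$

PROOF. Let $r=\min_i|X_i-\theta|$. Then $E_n(\theta,t)\ge(1-ntr)^+$, so the integral is at least $\log^+(1/(nrT))-1$. This proves (i).

For (ii) let $t\ge T$. Only intervals with $\lambda(I)<1/t$ can give a positive value, and for these $P(I)\le T\lambda(I)/2$. So (2.4) with $u=1$ gives $E_n(\theta,t)\le C_1\log n$. If $t\ge Tn^4$, such an interval contains at most one observation, whence $E_n(\theta,t)\le 1_{\{t<1/r\}}$. Integrate the first bound up to $Tn^4$ and the second beyond. ∎

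For bounded $t$ we compare $E_n$ with its population counterpart. Define
$$\gamma(\theta,t)=\int(f-t)^+d\lambda-\sup_{I\ni\theta}\bigl(P(I)-t\lambda(I)\bigr),\qquad\Gamma_T(\theta)=\int_0^T\gamma(\theta,t)\,\frac{dt}t .$$
The function $\gamma(\theta,\cdot)$ vanishes for $\theta\in J$. Therefore $0\le\gamma(\theta,t)\le\min\{1,\,t\operatorname{dist}(\theta,J)\}$, and
$$\Gamma_T(\theta)\le T\operatorname{dist}(\theta,J),\qquad\Gamma_T(\theta)\le CL(\theta). \tag{2.6}$$

**(2.7) LEMMA.** *Let $\eta>0$ and $T\ge4/\eta$. There is $c>0$ such that for all $\theta\notin J^\eta$*

(i) $\Gamma_T(\theta)\ge cL(\theta)$,

(ii) $d_1(g,f)\ge c$ *for every probability density $g$ with mode $\theta$.*

PROOF. By symmetry let $\theta\ge b+\eta$, where $b=\max J$, and put $x=b+\eta/2$. We have $f(x)\le2/\eta<T$. Also $f(x)<\sup f$, because $x$ is not a mode. Let $f(x)<t<\min\{T,\sup f\}$. An interval containing $\theta$ either lies in $(x,\infty)$ or contains $[x,b+\eta]$. Hence
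$$\gamma(\theta,t)\ge\min\Bigl\{\int(f-t)^+d\lambda,\ (t-f(x))\eta/2\Bigr\}>0,$$
and this bound does not depend on $\theta$. So $\Gamma_T$ is bounded away from zero outside $J^\eta$.

Next choose $t_1\in(0,T)$ with $\int(f-t_1)^+d\lambda\ge3/4$. If $|\theta|$ is large and $|\theta|^{-1/2}\le t\le t_1$, every interval containing $\theta$ of length less than $1/t$ has probability at most $1/4$. Then $\gamma(\theta,t)\ge1/2$, so $\Gamma_T(\theta)\ge\frac12\log(t_1|\theta|^{1/2})$. This proves (i).

If $f$ is replaced by a density $g$ with mode $\theta$, then $\gamma(\theta,t)$ becomes zero, while each of its two terms changes by at most $d_1(g,f)/2$. Thus $d_1(g,f)\ge\gamma(\theta,t)$, which proves (ii). ∎

**(2.8) PROPOSITION.** (i) *For $0<\eta\le1$ there is $c>0$ such that, on $\Omega_n$ for large $n$,*
$$\ell_n(\theta)-\ell_n(m)\le D_n(\theta)-cnL(\theta)\qquad\text{for all }\theta\notin J^\eta .$$

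(ii) *If $f$ is bounded, then $\Gamma=\Gamma_T$ does not depend on $T\ge\sup f$, and on $\Omega_n$*
$$\ell_n(\theta)=z_n+D_n(\theta)-n\Gamma(\theta)+o(n)L(\theta).$$
*Here $z_n$ does not depend on $\theta$, and $o(n)$ is uniform in $\theta$ and in the sample.*

PROOF. By (2.1) and (2.3)(a), on $\Omega_n$,
$$|E_n(\theta,t)-E_n(m,t)+n\gamma(\theta,t)|\le\min\bigl\{C\sqrt{n\log n},\ 2nt|\theta-m|\bigr\}.$$
For fixed $T$ this gives
$$\int_0^T\bigl(E_n(\theta,t)-E_n(m,t)\bigr)\frac{dt}t=-n\Gamma_T(\theta)+o(n)L(\theta).$$
Insert this in (2.2)(ii).

For (i) take $T=4/\eta$. Since $f(x)\le1/\operatorname{dist}(x,J)$, Lemma (2.5)(ii) applies at $\theta$. Now use $E_n(m,t)\ge0$ for $t>T$, and (2.7)(i).

For (ii) take $T=\max\{1,2\sup f\}$ and $z_n=\ell_n(m)-\int_T^\infty E_n(m,t)\,dt/t$, and use both parts of (2.5). ∎

**(2.9) PROPOSITION.** *Almost surely, along every subsequence, $d_1(\hat f_n,f)\to0$ iff $\operatorname{dist}(\theta_n,J)\to0$. Consequently the two statements are also equivalent in probability.*

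PROOF. One direction is (2.7)(ii). For the other, shift $f$ by $\operatorname{dist}(\theta_n,J)$ so that $\theta_n$ becomes a mode, and let $G_n$ be the resulting distribution function. It converges uniformly to the distribution function of $f$. Hence $\epsilon_n=\sup|F_n-G_n|\to0$ by the Glivenko–Cantelli theorem.

We now use Marshall's argument [8]. On $[\theta_n,\infty)$ the function $G_n+\epsilon_n$ is a concave majorant of $F_n$, and on $(-\infty,\theta_n]$ the function $G_n-\epsilon_n$ is a convex minorant. By (1.3) the distribution function of $\hat f_n$ is within $\epsilon_n$ of $G_n$. Apply (1.4). ∎

We record how $D_n$ and $W$ are related.

**(2.10)** If $\theta\in A$ and $D_n(\theta)>0$, the observation $X_i$ nearest to $\theta$ is at distance $e^{-D_n(\theta)}$ and satisfies $W(X_i)\ge D_n(\theta)$. Conversely, if $W(X_i)>0$, a point $\theta\in A$ nearest to $X_i$ is at distance $e^{-W(X_i)}$ and satisfies $D_n(\theta)\ge W(X_i)$. In both cases $\frac12\le L(X_i)/L(\theta)\le2$.

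## 3. Consistency for a single density

According to (2.8), an observation very close to $A$ can draw the mode away from $J$ at a cost of order $nL$. It must, however, outbid the observations near $J$. For $\eta>0$ and $k\ge0$ define
$$q_k(\eta)=\inf\{w\ge0: P(X\in J^\eta,\ W(X)>w)\le2^{-k}\},$$
$$p_k(\eta)=2^kP\bigl(X\notin J^\eta,\ W(X)>q_k(\eta)+2^kL(X)\bigr).$$

**(3.1) THEOREM.** *Let $f\in\mathscr H(A)$ be bounded.*

(i) *If $\sum_kp_k(\eta)<\infty$ for every $\eta>0$, then $\hat f_n$ is strongly consistent for $f$. Otherwise $\limsup d_1(\hat f_n,f)>0$ almost surely.*

(ii) *$\hat f_n$ is weakly consistent for $f$ iff $p_k(\eta)\to0$ for every $\eta>0$.*

PROOF. Let $p_k(\eta,K)$ be defined like $p_k(\eta)$, with $K2^kL$ in place of $2^kL$. It is non-increasing in $K$, and $p_{k+1}(\eta,K/2)\le2p_k(\eta,K)$. Hence neither its summability nor its convergence to zero depends on $K>0$. Write
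$$M_n(\eta)=\max_{j\le n}W(X_j)1_{\{X_j\in J^\eta\}}.$$

*Sufficiency.* Fix $\eta\in(0,1]$, and take $c$ with $\Gamma\ge cL$ outside $J^\eta$. By (2.6) we can choose $\zeta\in(0,\eta/2)$ with $\Gamma\le c/4$ on $J^{2\zeta}$. There is $\theta'\in A\cap J^{2\zeta}$ with
$$D_n(\theta')\ge M_n(\zeta)-\log(1/\zeta).$$
Indeed, take $\theta'=m$ if the right side is not positive, and use (2.10) otherwise.

Suppose that $n$ is large, $\Omega_n$ holds, and $\theta_n\notin J^\eta$. Since $\ell_n(\theta_n)\ge\ell_n(\theta')$, (2.8)(ii) gives
$$D_n(\theta_n)\ge M_n(\zeta)+\tfrac c2\,nL(\theta_n).$$
Put $K=c/5$ and let $2^k\le n<2^{k+1}$. By (2.10) the following event $G_k$ occurs: for some $i<2^{k+1}$,
$$X_i\notin J^\zeta,\qquad W(X_i)>M_{2^k}(\zeta)+K2^kL(X_i).$$

To bound $P(G_k)$, fix $i$. Replace $M_{2^k}(\zeta)$ by the corresponding maximum $M'$ over $2^k-1$ of the first $2^k$ indices, all different from $i$. Then $M'$ is independent of $X_i$. Write $q_j=q_j(\zeta)$, so that $q_0=0$. If $q_j>0$, then $P(X\in J^\zeta,W(X)\ge q_j)\ge2^{-j}$. Therefore, for $j<k$,
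$$P(M'<q_{j+1})\le(1-2^{-j-1})^{2^k-1}\le\exp(-2^{k-j-2}).$$
Splitting according to the largest $j\le k$ with $q_j\le M'$, we obtain
$$P(G_k)\le4\sum_{j=0}^k2^{k-j}\exp(-2^{k-j-2})\,p_j(\zeta,K).$$
The right side is a convolution of $(p_j(\zeta,K))$ with a summable sequence. So it is summable, or tends to zero, whenever $(p_j(\zeta))$ does. Thus $\theta_n\in J^\eta$ eventually almost surely, or with probability tending to one. Apply (2.9).

*Necessity.* Fix $\eta>0$. By (2.10), every $\theta'\in A\cap J^{\eta/2}$ satisfies $D_n(\theta')\le M_n(\eta)+\log^+(2/\eta)$. Consider the event
$$B_n:\qquad W(X_i)>M_n(\eta)+KnL(X_i)\quad\text{for some }i\le n .$$
Choose $K$ large, depending on $f$ and $\eta$. By (2.6), (2.8)(ii) and (2.10), on $B_n\cap\Omega_n$ and for large $n$, a point of $A$ nearest to this $X_i$ has larger likelihood than every such $\theta'$. Then $\theta_n\notin J^{\eta/2}$, and (2.7)(ii) bounds $d_1(\hat f_n,f)$ away from zero.

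Let $n=2^k\ge2$, and put $\bar p_k=\min\{1,p_k(\eta,K)\}$ and $Z_k=\{M_n(\eta)\le q_k(\eta)\}$. Let $U_k$ be the event that some $i\in(n/2,n]$ has $X_i\notin J^\eta$ and $W(X_i)>q_k(\eta)+KnL(X_i)$. Then $U_k\cap Z_k\subset B_n$. The events $U_k$ are independent, and $P(U_k)\le\bar p_k$.

We have $P(Z_k)\ge(1-1/n)^n\ge1/4$. Given $Z_k$, the observations remain independent, and the probability of the condition in $U_k$ does not decrease. Hence
$$P(U_k\cap Z_k)\ge\tfrac14(1-e^{-\bar p_k/2})\ge\bar p_k/12 .$$
This proves necessity in (ii).

If $\sum\bar p_k=\infty$, the events $U_k\cap Z_k$ have a divergent sum of probabilities. The probability that two of them occur together is at most $144$ times the product of their probabilities. By the Kochen–Stone lemma [7], $P(B_n\text{ infinitely often})\ge1/144$. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. ∎

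For sufficiency we also need a statement which allows unbounded densities.

**(3.2) PROPOSITION.** *Let $f\in\mathscr H(A)$ be arbitrary. If $\int_{\mathbb R\setminus J^\eta}V\,dP<\infty$ for every $\eta>0$, then $\hat f_n$ is strongly consistent for $f$. If $tP(X\notin J^\eta,V(X)>t)\to0$ as $t\to\infty$ for every $\eta>0$, then it is weakly consistent.*

PROOF. Let $\eta\le1$, let $n$ be large, and suppose that $\Omega_n$ holds and $\theta_n\notin J^\eta$. By (2.8)(i), $D_n(\theta_n)\ge cnL(\theta_n)$. By (2.10), some observation outside $J^{\eta/2}$ has $V(X_i)\ge cn/2$. But
$$\max_{i\le n}V(X_i)1_{\{X_i\notin J^{\eta/2}\}}=o(n)$$
almost surely under the first assumption, and in probability under the second. Apply (2.9). ∎

**(3.3) COROLLARY.** *Let $f\in\mathscr H(A)$ be bounded.*

(i) *If $\int_{J^\eta}W\,dP<\infty$ for some $\eta>0$, strong consistency for $f$ is equivalent to $\int V\,dP<\infty$.*

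(ii) *If $tP(X\in J^\eta,W(X)>t)\to0$ for some $\eta>0$, weak consistency for $f$ is equivalent to $tP(V(X)>t)\to0$.*

PROOF. Sufficiency is contained in (3.2). In both cases $q_k(\eta)\le C2^k$, so that
$$2^kP\bigl(X\notin J^\eta,\ V(X)>(C+1)2^k\bigr)\le p_k(\eta).$$
Necessity follows from (3.1), together with $V\le W$ on $J^\eta$. ∎

## 4. Consistency for all densities

Call the bounded components of $\mathbb R\setminus A$ the *gaps* of $A$. Let $\mu_R$ be the uniform distribution on $[-R,R]$.

**(4.1) THEOREM.** *For a nonempty closed null set $A$ the following assertions are equivalent:*

(i) *$\hat f_n$ is strongly consistent for every $f\in\mathscr H(A)$.*

(ii) *$\hat f_n$ is strongly consistent for every bounded $f\in\mathscr H(A)$.*

(iii) *There is a constant $C$ such that for all $R\ge2$, the sum extending over the gaps $G\subset[-R,R]$,*
$$\sum_G\lambda(G)\log^+\frac1{\lambda(G)}\le CR\log R .$$

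*In particular, a compact null set has these properties iff it is a Beurling–Carleson set.*

**(4.2) THEOREM.** *For a nonempty closed null set $A$ the following assertions are equivalent:*

(i) *$\hat f_n$ is weakly consistent for every $f\in\mathscr H(A)$.*

(ii) *$\hat f_n$ is weakly consistent for every bounded $f\in\mathscr H(A)$.*

(iii) *$t\mu_R(V>t)$ is bounded for $R\ge1$, $t>0$, and tends to zero as $t\to\infty$ for each $R$.*

*For compact $A$, condition* (iii) *says that $\lambda(A^\delta)\log(1/\delta)\to0$ as $\delta\to0$.*

The difficulty in proving necessity is that peaks near the true mode may mask those far from it. We shall therefore compare two densities with different modes, and use the following lemma.

**(4.3) LEMMA.** *Let $\mu$ be the uniform distribution on a compact interval. Put $H(t)=\mu(W>t)$ and $r_k=\inf\{w\ge0:H(w)\le2^{-k}\}$. Let $\alpha,K>0$. If*
$$2^kH(r_k+K2^{\alpha k})\le\tfrac12$$
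*for all large $k$, then $r_k=O(2^{\alpha k})$.*

PROOF. The assumption gives $r_{k+1}\le r_k+K2^{\alpha k}$ for large $k$. Sum these inequalities. ∎

PROOF OF THEOREMS (4.1) AND (4.2). The integral of $W$ over a gap of length $l$ is $l\log(2e/l)$ if $l\le2$, and is $2$ otherwise. It thus differs from $l\log^+(1/l)$ by at most $2l$. Since $\lambda(A)=0$, the sum in (4.1)(iii) equals $\int_{-R}^RW\,d\lambda+O(R)$. Splitting $[-R,R]$ into dyadic shells, we see that (4.1)(iii) is equivalent to
$$\sup_{R\ge1}\int V\,d\mu_R<\infty. \tag{4.4}$$
For compact $A$, the function $W$ has compact support and $\{W>t\}=A^{\exp(-t)}$. This gives the last assertion of each theorem.

(iii) → (i). Outside $J^\eta$ the density $f$ is at most $1/\eta$, and it is monotone on either side. There it is dominated by a bounded integrable function which is even and non-increasing in $|x|$. Hence the restriction of $P$ to $\mathbb R\setminus J^\eta$ is at most $\int_{[1,\infty)}\mu_R\,\pi(dR)$ for some finite measure $\pi$. The assumptions of (3.2) follow, from (4.4) by Fubini's theorem and from (4.2)(iii) by dominated convergence.

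(i) → (ii) is trivial.

(ii) → (iii). We first prove the local statement that, for each $R$,
$$\int W\,d\mu_R<\infty\quad\text{(strong case)},\qquad t\mu_R(W>t)\to0\quad\text{(weak case)}. \tag{4.5}$$
This is clear if $A$ is one point. Otherwise choose $a<a'$ in $A$, put $b=(a+a')/2$ and $\eta=(a'-a)/5$, and let $R$ be so large that $[a-\eta,a'+\eta]\subset(-R,R)$. Use the notation of (4.3) with $\mu=\mu_R$.

Let $P$ be the average of $\mu$ and the uniform distribution on $[a-\eta,a+\eta]$. Its density is a bounded element of $\mathscr H(A)$, and $J^\eta$ lies to the left of $b$. Moreover $\mu/2\le P\le2^s\mu$ for some integer $s\ge0$, so that $q_k(\eta)\le r_{k+s}$. With $K=L(R)$ it follows that
$$2^k\mu\bigl(x\ge b,\ W>r_{k+s}+K2^{k+s}\bigr)\le2p_k(\eta).$$
The same construction at $a'$ gives the corresponding bound for $x\le b$. Add the two bounds and apply (3.1) to both densities. We find that
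$$2^kH(r_k+K2^k)$$
is summable in the strong case, and tends to zero in the weak case. In either case (4.3) gives $r_k\le C2^k$. Hence $2^kH((C+K)2^k)$ is summable, respectively tends to zero. This is (4.5).

Now suppose that (4.4) fails in the strong case, or that $t\mu_R(V>t)$ is unbounded in the weak case. By (4.5) the failure occurs along $R\to\infty$. Fix $m\in A$, and choose $R_j\ge|m|+1$ such that
$$\int V\,d\mu_{R_j}\ge4^j,\qquad\text{respectively}\qquad t_j\mu_{R_j}(V>t_j)\ge4^j\ \text{ for some }t_j .$$
The distribution $P=\sum_{j\ge1}2^{-j}\mu_{R_j}$ has a bounded density with mode $m$, and by (4.5) Corollary (3.3) applies to it. But $\int V\,dP=\infty$, respectively $t_jP(V>t_j)\ge2^j$ with $t_j\to\infty$. This contradicts (ii). ∎

## 5. Rates of convergence

Let $A\subset[0,1]$ and $S>1$. Denote by $\mathscr H_S(A)$ the set of those $f\in\mathscr H(A)$ which vanish outside $[0,1]$ and are bounded by $S$. The estimate $\hat f_n$ is still the m.l. estimate for the whole of $\mathscr H(A)$, and makes no use of $S$. Put $h(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $h^2\le d_1\le2h$.

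**(5.1) THEOREM.** *Let $A\subset[0,1]$ be a closed null set with at least two points, let $S>1$, and let $0<\beta\le1/3$. The following assertions are equivalent:*

(i) $\displaystyle\lim_{M\to\infty}\limsup_{n}\sup_{f\in\mathscr H_S(A)}P\bigl(h(\hat f_n,f)>Mn^{-\beta}\bigr)=0$.

(ii) *The same holds with $d_1$ in place of $h$.*

(iii) $\lambda(A^\delta)=O\bigl((\log1/\delta)^{-1/(1-2\beta)}\bigr)$ *as $\delta\to0$.*

For the lower bound we use nearly uniform densities, for which (2.8)(ii) can be sharpened.

**(5.2) LEMMA.** *Let $f$ vanish outside $[0,1]$ and satisfy $|f-1|\le\varepsilon$ on $[0,1]$, where $n\ge2$ and $(n^{-1}\log n)^{1/2}\le\varepsilon\le1/8$. On $\Omega_n$, for all $\theta,\theta'\in[0,1]$ which are not observations,*
$$|\ell_n(\theta)-\ell_n(\theta')-D_n(\theta)+D_n(\theta')|\le C_2(n\varepsilon^2+\log^2n),$$
*where $C_2$ is an absolute constant.*

PROOF. Put $Y(t)=E_n(\theta,t)-n(1-t)^+\ge0$. By (2.2)(ii) and (2.5) with $T=4$, it suffices to show that $\int_0^4Y(t)\,dt/t\le C(n\varepsilon^2+\log^2n)$.

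We may restrict attention to intervals $I\subset[0,1]$. For these, (2.4) gives
$$|N(I)-n\lambda(I)|\le(\varepsilon+u)n\lambda(I)+Cu^{-1}\log n\qquad(0<u\le1).$$
For $t\ge1$, $Y(t)$ is a supremum of $N(I)-nt\lambda(I)$. For $t<1$ it is a supremum of $nt\lambda(I')-N(I')$, where $I'=[0,1]\setminus I$ consists of at most two intervals. In particular $Y(t)\le nt$ for $t<1$.

If $|t-1|\ge2\varepsilon$ and $t\le4$, the choice $u=\min\{1,|t-1|/2\}$ gives $Y(t)\le C|t-1|^{-1}\log n$. If $|t-1|<2\varepsilon$, the choice $u=\varepsilon$ gives $Y(t)\le Cn\varepsilon$. Integrate, using $Y(t)\le nt$ on $(0,1/n)$. ∎

PROOF OF THEOREM (5.1). Put $\alpha=1-2\beta$.

(iii) → (i). Let $T=2S$ and $W_n^*=\max_{i\le n}W(X_i)$. Truncate the estimate by putting
$$\tilde f_n=\min\{\hat f_n,T\}/\kappa_n,\qquad\kappa_n=1-E_n(\theta_n,T)/n .$$
By (2.2), $\tilde f_n$ is a probability density. On $\Omega_n$, Lemma (2.5)(ii) gives $0\le1-\kappa_n\le Cn^{-1}\log n$. Hence $h^2(\tilde f_n,\hat f_n)\le Cn^{-1}\log n$. For large $n$, $\tilde f_n$ belongs to the class $\mathscr G$ of all unimodal probability densities on $[0,1]$ bounded by $4S$.

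Since $\ell_n(\theta_n)\ge\sum\log f(X_i)$, we obtain from (2.2)(i), (2.5)(ii) and (2.10) that
$$\sum_{i\le n}\log\frac{\tilde f_n(X_i)}{f(X_i)}\ge-W_n^*-C\log^2n. \tag{5.3}$$

The square root of an element of $\mathscr G$ is the minimum of two monotone functions with values in $[0,2\sqrt S]$. By [16, Theorem 2.7.5], the bracketing entropy of $\mathscr G$ with respect to $h$ at radius $u$ is therefore at most $C/u$. For this entropy bound, Theorem 1 of Wong and Shen [18] provides constants $c_1,c_2,C_3>0$ with the following property. If $f\in\mathscr G$ and $\varepsilon\ge C_3n^{-1/3}$, then outside an event of probability at most $4\exp(-c_2n\varepsilon^2)$, every $g\in\mathscr G$ with $h(g,f)\ge\varepsilon$ satisfies
$$\sum_{i\le n}\log\frac{g(X_i)}{f(X_i)}<-c_1n\varepsilon^2 .$$

Take $\varepsilon=Mn^{-\beta}$ with $M\ge C_3$, so that $n\varepsilon^2=M^2n^\alpha$. By (iii), for large $n$,
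$$P(W_n^*>c_1M^2n^\alpha/2)\le nS\,\lambda(W>c_1M^2n^\alpha/2)\le CM^{-2/\alpha}.$$
In view of (5.3), $P(h(\tilde f_n,f)\ge Mn^{-\beta})\le CM^{-2/\alpha}+o(1)$, uniformly in $f$. This proves (i).

(i) → (ii) follows from $d_1\le2h$.

(ii) → (iii). Suppose that (iii) fails, and use the notation of (4.3) with $\mu$ uniform on $[0,1]$. Since $H(t)\ge\lambda(A^{\exp(-t)})-2e^{-t}$, the function $t^{1/\alpha}H(t)$ is unbounded. As $H(r_k)\le2^{-k}$, we cannot have $r_k=O(2^{\alpha k})$. Fix $K\ge1$. By (4.3), for infinitely many $n=2^k$,
$$nH(r_k+Kn^\alpha)>\tfrac12 .$$

Choose $a<a'$ in $A$, and put $\tau=(a'-a)/6$ and $b=a+3\tau$. After reflecting $[0,1]$ if necessary, we have for infinitely many of these $n$
$$n\mu(x\ge b,\ W>r_k+Kn^\alpha)\ge\tfrac14 .$$
For such $n$ put $\varepsilon=(K/2C_2)^{1/2}n^{-\beta}$ and
$$f=1+\varepsilon\bigl(1_{[0,a+\tau]}-(a+\tau)\bigr)\quad\text{on }[0,1].$$
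This density has mode $a$. For large $n$ it belongs to $\mathscr H_S(A)$ and satisfies the assumptions of (5.2).

Consider the event that all observations to the left of $b$ have $W\le r_k$, while some observation to the right of $b$ has $W>r_k+Kn^\alpha$. Since $\frac12\le f\le2$, its probability is at least
$$(1-2/n)^n\bigl(1-(1-1/(8n))^n\bigr)\ge e^{-3}(1-e^{-1/8})$$
for large $n$. On this event (2.10) gives a point $\theta\in A$ with $D_n(\theta)>r_k+Kn^\alpha$. It also gives $D_n(\theta')\le r_k+\log(1/\tau)$ for all $\theta'\in A$ with $\theta'<a+2\tau$. If $\Omega_n$ holds as well and $n$ is large, (5.2) yields
$$\ell_n(\theta)-\ell_n(\theta')\ge\tfrac12Kn^\alpha-\log(1/\tau)-C_2\log^2n>0 .$$

Thus $\theta_n\ge a+2\tau$. So $\hat f_n$ gives no more mass to $[a,a+\tau]$ than to $[a+\tau,a+2\tau]$, whereas $f$ gives $\varepsilon\tau$ more. Therefore
$$d_1(\hat f_n,f)\ge\tau(K/2C_2)^{1/2}n^{-\beta}$$
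for infinitely many $n$, with probability bounded below by an absolute constant. Since $K$ is arbitrary, (ii) fails. ∎

## 6. Examples

For compact $A$ we have $\int W\,d\lambda=\int_0^\infty\lambda(A^{\exp(-t)})\,dt$. So all our criteria for the whole family can be read from the function $\delta\mapsto\lambda(A^\delta)$.

**(6.1) EXAMPLE.** If $A\subset[0,1]$ is closed with upper Minkowski dimension less than one, then $\lambda(A^\delta)=O(\delta^c)$ for some $c>0$. The Cantor set is such a set. Knowing only that the mode lies in the Cantor set, one therefore has strong consistency for every density of the family, and the rate $n^{-1/3}$ on $\mathscr H_S(A)$.

**(6.2) EXAMPLE.** For $\sigma>0$ let
$$A_\sigma=\{0\}\cup\{(\log k)^{-\sigma}:k\ge3\}.$$
The $k$th gap has length of order $k^{-1}(\log k)^{-1-\sigma}$, whence $\lambda(A_\sigma^\delta)$ is of order $(\log1/\delta)^{-\sigma}$. Consistency for all densities of the family, weak or strong, holds iff $\sigma>1$. In that case the largest exponent $\beta\le1/3$ admissible in (5.1) is
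$$\min\Bigl\{\frac13,\ \frac{\sigma-1}{2\sigma}\Bigr\}.$$

For $A=\{0\}\cup\{(\log k\,\log\log k)^{-1}:k\ge16\}$, the measure $\lambda(A^{\exp(-t)})$ is of order $(t\log t)^{-1}$. The estimate is then weakly consistent for all densities of the family, but not strongly consistent for all of them.

**(6.3) EXAMPLE.** The sets $\mathbb Z$ and $\{\pm\sqrt k:k\ge0\}$ satisfy (4.1)(iii). For them the estimate is strongly consistent for every density of the family, including those with $\int f\log f=-\infty$.

The set $A=\{\log k:k\ge1\}$ does not satisfy (4.1)(iii), since $\int_j^{j+1}W\,d\lambda=j+O(1)$ for $j\ge0$. By (3.3), the estimate is strongly consistent for a bounded $f\in\mathscr H(A)$ iff
$$\int_0^\infty\frac{x}{\log(e+x)}\,f(x)\,dx<\infty .$$
So if the mode is known to be the logarithm of an integer, maximum likelihood is strongly consistent for the standard normal density but not for the standard Cauchy density.

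**(6.4) EXAMPLE.** Let $f$ be the triangular density on $[-3,3]$ with mode $0$, and let $A=\{0\}\cup(1+A_1)$, with $A_1$ as in (6.2). The function $W$ is integrable near $0$, while $P(V>t)$ is of order $1/t$. By (3.3)(ii), the m.l. estimate for $\mathscr H(A)$ is not even weakly consistent for $f$.

Now replace $A$ by the larger set $A'=A\cup A_{1/2}$. For each $\eta>0$ and large $t$ we then have
$$P(X\in J^\eta,\ W(X)>t)\ge ct^{-1/2},\qquad P(X\notin J^\eta,\ W(X)>t)\le C/t .$$
Hence $q_k(\eta)\ge c4^k$ for large $k$, and $p_k(\eta)=O(2^{-k})$. By (3.1), the m.l. estimate for $\mathscr H(A')$ is strongly consistent for $f$, although $\int f\log(1/\operatorname{dist}(\cdot,A'))\,d\lambda=\infty$. The added points create likelihood peaks near the true mode which are higher than those elsewhere, and these hold the estimated mode in place.
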